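# Are Actions Enough? Adaptive Demonstrations Reveal Hidden Physics Without Video

Claude

*Autonomous unpublished manuscript*

## Abstract

An action-only demonstration records what a demonstrator did and omits what happened. Recent experiments on embodied in-context learning found that such demonstrations can rival video when the demonstrator adapts to hidden physical conditions. We prove a general form of this observation. The world is an unknown finite-horizon Markov decision process, and a demonstration consists of a random goal and the actions of an optimal demonstrator. Goals never mention an action, and demonstrations never show a state. We obtain three results. **(i)** The law of two consecutive actions stably determines the transition probabilities wherever the demonstrator's decisions respond to the goal. **(ii)** If goals carry small independent noise with polynomial tails, polynomially many demonstrations suffice to imitate the demonstrator on new goals in *every* world. They also recover the transitions it uses, provided each state has two physically different actions. No observability, mixing, reachability or gap assumption is needed. **(iii)** If each action is the best way to reach or avoid some next state by a margin, a polynomial-time learner can plan for any body and any task, even when the demonstrator is noisy and has unknown costs. Counterexamples show that video alone cannot give these guarantees, and that light-tailed goals can require exponentially many demonstrations.

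## 1 Introduction

In embodied in-context learning (ICL), a learner uses another agent's demonstrations to infer the conditions under which it must act. Anonymous (2026) compared two ways of recording a demonstration. *Video* shows the response of the environment. *Action* shows only commands or body movements. With preset commands, action inputs were no better than having no demonstration. With commands chosen to reach a goal under the hidden physics, they became competitive with video. The theory in that paper characterizes exact prediction for given feature maps at infinite context length. It leaves open why adaptation makes actions informative, how much they reveal, and how many demonstrations are needed.

In a stochastic world there are reasons to expect that they reveal little. A feedback demonstrator reacts to states that the learner never sees, so its action stream is a hidden Markov process, possibly with many states and only two symbols. The learner does not know the policy that maps states to symbols, because that policy depends on the unknown physics. If goals concern only outcomes, nothing in the data pairs a state with an action.

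We show that optimality supplies this pairing. As the goal varies, the optimal policy typically changes one decision at a time. Each change produces a jump in the action law, and the size of the jump is the probability of the unseen state. Changing two consecutive decisions produces a mixed jump, whose size is the probability of an unseen transition. The ratio of the two jumps is a transition probability. This leads to three findings.

**(i) Adaptive actions determine the physics.** Two worlds with nearly the same action laws have nearly the same transitions, wherever the demonstrator can be made to change its decision (Theorem 1).

**(ii) Video saves at most polynomially many demonstrations.** Under a polynomial-tail condition on goals, fitting the actions by least squares yields a closed-loop imitator in every finite world. It also yields the physics when every state has two different actions (Theorem 2). Video alone may reveal neither (Proposition 4).

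**(iii) The information transfers efficiently across bodies.** Under a separation condition on actions, a polynomial-time algorithm predicts the outcome of every policy (Theorem 3).

## 2 Related Work

**Embodied In-Context Learning.** Anonymous (2026) introduced the comparison of fixed and adaptive demonstrations that motivates this paper. Tan et al. (2027) show that trained policies can infer a hidden physical parameter from a demonstrator's goal and action, and they analyze a one-parameter sliding task. Schur (2026) studies the opposite missing modality, with observed transitions and latent actions.

**World Models from Behavior.** Richens et al. (2025) extract transition probabilities by querying a goal-conditioned policy. Cifuentes (2026) extends this to stochastic policies and partial observability. Letcher et al. (2026) recover dynamics from $Q$-values. The closest result is due to Batra (2026). He classifies the kernels that share their optimal actions at every state for every reward, and proves identification from rewards $r(s,a,s')$ when each state has two actions. These works have access to the agent's behavior *at a specified state or observation*. We remove that access, use finitely many passive samples, and allow only goals that ignore actions. Our horizon is finite and our goals depend on time, so the settings are not nested.

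Table 1: **Evidence used to recover dynamics.**

| Work | Evidence | States hidden | Guarantee |
|---|---|---|---|
| Richens et al. (2025) | Policy queries | ✗ | Error decreasing with goal depth |
| Letcher et al. (2026) | $Q$-values | ✗ | Identification |
| Batra (2026) | Optimal actions for all states and rewards | ✗ | Equivalence classes |
| Schur (2026) | Transitions and demonstrator identity | ✗ | Identification up to action labels |
| This paper | Random goals and sampled actions | ✓ | Polynomial sample complexity |

**Inference with Hidden States.** Standard guarantees for hidden Markov models assume rank conditions (Mossel & Roch, 2006; Hsu et al., 2012). Here variation in the goal replaces those conditions. Our proofs borrow four ideas:

- Anti-concentration of decision gaps comes from smoothed analysis (Beier & Vöcking, 2006).
- Reading parameters from the boundaries between linear regions appears in neural network extraction (Carlini et al., 2020).
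- The large goal shifts in Section 4 resemble identification at infinity (Chamberlain, 1986).
- Weighting errors by maximal reachability follows reward-free exploration (Jin et al., 2020).

## 3 Action Demonstrations in Embodied ICL

### 3.1 From Hidden Conditions to Hidden Worlds

There are $S$ states, $A$ actions and $T$ steps, with $S,A,T\ge2$. A *node* is a pair $z=(h,s)$ of a step and a state. A *world* $P$ assigns a next-state distribution $P_{z,a}$ to every node and action. The initial state has a known law. The whole world plays the role of the hidden task condition. A node is *actuated* if its distributions $P_{z,a}$ are not all equal.

The *video* of an episode is $s_{1:T+1}$. A *goal* $r=(b_z,x_z)_z$, with $b_z\in\mathbb R$ and $x_z\in\mathbb R^S$, gives the video the score

$$\sum_{h=1}^T\big[b_{h,s_h}+x_{h,s_h}(s_{h+1})\big]. \tag{1}$$

Thus a goal scores frames and motions between frames. The demonstrator knows $P$, sees the state, and maximizes the expected score. With $V_{T+1}=0$, put

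$$y_z=x_z+V_{h+1},\qquad V_h(s)=b_z+\max_a\langle P_{z,a},y_z\rangle . \tag{2}$$

Its decision $\pi^r(z)$ is the maximizer of least index. Let $d^r(z)$ be the probability that it visits $z$.

### 3.2 Demonstration Modalities and Goal Diversity

From $n$ independent episodes with random goals, we form the contexts

$$H_{\rm A}=(r^i,a^i_{1:T})_{i\le n},\qquad H_{\rm V}=(r^i,s^i_{1:T+1})_{i\le n}.$$

> **Assumption on goals.** Goals have a positive density $\rho$. For some nondecreasing $\omega$ with $1\le\omega(t)\le e^t$, every coordinate vector $e$ and all $r,t$ satisfy
> $$\rho(r+te)\ge\rho(r)/\omega(|t|). \tag{3}$$

Any task distribution satisfies (3) after independent noise is added to each coordinate. Laplace noise gives $\omega(t)=e^t$. Noise with density proportional to $(1+|\xi|/k)^{-k}$, $k\ge2$, gives $\omega(t)=(1+t/k)^k$. Rescaling a goal does not change $\pi^r$, so we measure rewards in units of the noise, which may be small relative to the task.

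We compare the true world $P$ with another world $\widehat P$, each with its own optimal demonstrator. Let $\Delta_h(r)$ be the total variation distance between their laws of $(a_h,a_{h+1})$ under goal $r$. Write $\bar d(z,a)=\mathbb E[d^r(z)\mathbf 1\{\pi^r(z)=a\}]$, computed in $P$. The *action error* and the *physics error* are

$$\delta=\max_{h<T}\mathbb E\,\Delta_h(r),\qquad \mathcal E=\sum_{z=(h,s),\,h<T}\ \sum_a\bar d(z,a)\,\|P_{z,a}-\widehat P_{z,a}\|_1 . \tag{4}$$

The last transition is left out because no action follows it. The weights $\bar d$ are the frequencies with which the transitions would be seen if both modalities were recorded. If a learner's own policy uses each $(z,a)$ with probability at most $\Gamma\bar d(z,a)$, a step-by-step coupling shows that $\widehat P$ predicts its first $T$ frames within total variation $\Gamma\mathcal E/2$.

### 3.3 Theoretical Analysis

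A *push* at $z$ is one of the $2S$ signed coordinate vectors of $x_z$. The *margin*

$$m^r(z)=\inf\{t\ge0:\ \pi^{r+te}(z)\ne\pi^r(z)\text{ for some push $e$ at }z\}$$

measures how far the goal must move to change the decision at $z$. Let $\zeta(M)$ be the probability that a demonstration visits a node with margin at least $M$. A small $\zeta(M)$ expresses that the demonstrator is adaptive.

**Theorem 1 (Actions determine the physics).** *Let $P,\widehat P$ be any two worlds, let $M\ge1$, and put $\Lambda=256\,S^5A^4T\,M^2\omega(M)^4$. For nodes $z=(h,s)$ and $z'=(h+1,s')$ and an action $a$, define in $P$*

$$\kappa=\mathbb E\big[d^r(z)\,\mathbf 1\{\pi^r(z)=a,\ m^r(z)<M,\ m^r(z')<M\}\big].$$

*Then*

$$\kappa^4\big(P_{z,a}(s')-\widehat P_{z,a}(s')\big)\le\Lambda^4\delta, \tag{5}$$

*and consequently*

$$\mathcal E\le 2T\zeta(M)+2S^2AT\,\Lambda\,\delta^{1/4}. \tag{6}$$

The first term of (6) accounts for decisions that are hard to change. The second accounts for errors in predicting actions. If all nodes are actuated, all margins are finite, and $\kappa>0$ for large $M$ whenever $\bar d(z,a)>0$. Both rows sum to one, so (5) then gives $\|P_{z,a}-\widehat P_{z,a}\|_1=O(\delta)$ for every action the demonstrator uses. A model of the world cannot predict the actions well and have the wrong physics.

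## 4 Learning Guarantees

We ask three questions.

- **Q1: How many action demonstrations replace video?**
- **Q2: Can a learner with another body use them efficiently?**
- **Q3: Which conditions are needed?**

Throughout, $C$ denotes large absolute constants and $c_0$ a small one. The goal law is *$k$-heavy* if $\omega(t)\le(1+t)^k$, where $k\ge1$. For an accuracy $\varepsilon\in(0,1)$, choose $R\ge1$ with

$$\Pr(\|r\|_\infty>R)\le\theta:=c_0\varepsilon/(S^2T).$$

For task rewards in $[-1,1]$ and the polynomial-tailed noise above at scale $\sigma$, one can take $R$ polynomial in $S,T,1/\sigma,1/\varepsilon$ for fixed $k$.

### 4.1 Number of Action Demonstrations

Attach to each demonstration an independent uniform index $(h,a,a')$ with $h<T$, and the label $\mathbf 1\{a_h=a,a_{h+1}=a'\}$. Each world predicts the mean of this label from the goal and the index. Let $\widehat P$ minimize the average squared prediction error over all worlds, up to $1/n$. This estimator uses only $H_{\rm A}$ and does not know $\rho$.

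**Theorem 2 (Polynomial sample complexity).** *In every world and for $n\ge2$,*

$$\mathbb E\,\delta\le C S^2A^3T^2\sqrt{\log n/n}. \tag{7}$$

*Suppose the goal law is $k$-heavy and $n\ge(SATR/\varepsilon)^{Ck}$.*

*(a) Given a fresh goal, let the learner execute in $P$ the policy that is optimal in $\widehat P$. The expected total variation distance between its video law and the demonstrator's is at most $\varepsilon$.*

*(b) If every node is actuated, then $\mathbb E\,\mathcal E\le\varepsilon$.*

**Q1: Polynomially many suffice.** Part (a) makes no assumption on the world. The learner acquires a feedback policy without having seen a state in its context. Part (b) allows the actions at a node to differ by arbitrarily little. For a fixed actuated world and any goal law satisfying (3), inequalities (5) and (7) give the rate $\sqrt{\log n/n}$ for each transition the demonstrator uses. Up to the logarithm, this is the rate obtained by counting observed transitions.

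The bounds in (a) and (b) are uniform over the worlds they cover. They therefore also bound the risk of the Bayes-optimal in-context learner under any prior on those worlds.

### 4.2 Efficient Transfer to Another Body

We now allow a *soft demonstrator*, which replaces the maximum in (2) by

$$\max_{q}\Big[\sum_aq_a\langle P_{z,a},y_z\rangle+\Omega_z(q)\Big]. \tag{8}$$

Here $q$ ranges over action distributions, and $\Omega_z$ is an unknown continuous function with $|\Omega_z|\le R$. The policy $\pi^r(\cdot\mid z)$ is a maximizer, selected by a fixed measurable function of $y_z$. This covers softmax behavior at an unknown temperature, private effort costs, and habits.

An action $a$ is *$\eta$-exposed* at $z$ if some push $e$ satisfies $\langle P_{z,a}-P_{z,a'},e\rangle\ge\eta$ for all $a'\ne a$. In a deterministic world whose actions have distinct successors, every action is $1$-exposed. With two actions, both are exposed with $\eta=\|P_{z,1}-P_{z,2}\|_\infty$.

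**Theorem 3 (Polynomial-time transfer).** *Suppose the goal law is $k$-heavy, its density ratios can be evaluated, and every action is $\eta$-exposed at every node. There is an algorithm that uses $(SATR/(\eta\varepsilon))^{Ck}$ operations and action demonstrations from any soft demonstrator, with the following guarantee. With probability at least $1-\varepsilon$, it returns $\widehat P$ such that, for every policy, the laws of $(s_{1:T},a_{1:T-1})$ in $P$ and $\widehat P$ are within total variation $\varepsilon$.*

**Q2: One context serves every body.** A different body may have fewer actions, noisy mixtures of actions, or its own costs. These restrict the policy or change its score. Planning in $\widehat P$ is $2\varepsilon$-optimal for every such body and every $[0,1]$-valued score of $(s_{1:T},a_{1:T-1})$.

### 4.3 Effects of Weaker Demonstrations

If commands are preset, the law of $H_{\rm A}$ does not depend on the world, so adaptation is necessary. The next result addresses the modality and the goals.

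**Proposition 4 (Limits).**

*(a) There are two actuated worlds with $S=A=T=2$ such that any learner given only $H_{\rm V}$ has imitation error at least $1/2$ in one of them, for every $n$. The error is measured as in Theorem 2(a).*

*(b) The same holds for $H_{\rm A}$ if goals score only single frames, that is, if $x=0$ and $b$ has a density.*

*(c) For each $M\ge1$ there are two actuated worlds with $S=3$ and $A=T=2$, and a goal law with Laplace noise, such that $\zeta(2M)\le24e^{-M/6}$ in both. If $1\le n\le e^{M/6}/96$, every estimator based on $H_{\rm A}$ has $\mathbb E\,\mathcal E\ge1/2$ in one of them.*

**Q3: Goals must vary in motion, and must sometimes change decisions.** Part (a) shows that video does not say which command causes which outcome. Part (b) explains the motion term in (1). In part (c), Theorems 1 and 2 reach constant accuracy with $e^{O(M)}$ demonstrations when $M$ is large, and $e^{\Omega(M)}$ are necessary. Hence a polynomial dependence on $\omega(M)$ cannot be avoided.

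## 5 Conclusion

The actions of a goal-directed demonstrator can stand in for the states it sees. With sufficiently varied goals, polynomially many action demonstrations give closed-loop imitation in every finite world, and they give the physics when every node is actuated. Under a separation condition they support efficient planning for other bodies.

The polynomials are large, and we have not optimized them. We do not know whether Theorem 2 can be achieved in polynomial time without separation. The results require observed, time-dependent goals and a finite state space. Stationary goals and continuous states remain open.

## A Theoretical Definitions and Proofs

### A.1 Conventions and Decision Boundaries

Call $(b_z,x_z)$ the *block* of $z=(h,s)$. Let $\beta_z$ be the coordinate vector of $b_z$. The following facts hold in every world and follow from (2).

- **Locality.** The decision at $z$ depends only on $x_z$ and on blocks at later steps. The block of $z$ affects earlier decisions only through $V_h(s)$. It does not affect other decisions at steps $h,\dots,T$.
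- **Lipschitz values.** Changing one goal coordinate by $t$ changes each value by at most $|t|$.
- **Convex cells.** The set of $y_z$ for which a given action is selected is convex.

Locality and the Lipschitz property also hold for soft demonstrators.

By (3), translating the goal by $v$ increases the expectation of a nonnegative function by at most the factor $\prod_i\omega(|v_i|)$. Also, the conditional density $f$ of any one coordinate satisfies $f(u')\ge f(u)e^{-|u-u'|}$. Integrating over $u'$ gives $f\le1/2$.

Call $z$ *$t$-fragile* if some actions with $P_{z,a}\ne P_{z,a'}$ satisfy

$$|\langle P_{z,a}-P_{z,a'},y_z\rangle|\le t\,\|P_{z,a}-P_{z,a'}\|_1 .$$

**Lemma 5.** *Put $K=A^2S$. In every world:*

1. *If $z$ is not $t$-fragile, changing $y_z$ by at most $t$ in sup norm leaves its decision unchanged.*
2. *Given all goal coordinates except $x_z$, the probability that $z$ is $t$-fragile is at most $Kt$. The same bound holds for fragility at $r+v$, for any fixed $v$.*
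3. *If $z$ is actuated, then $m^r(z)\le2ST\|r\|_\infty$.*

*Proof.* For (1), all comparisons between actions with different transition laws keep their strict signs. All other comparisons remain ties.

For (2), fix a pair with $u=P_{z,a}-P_{z,a'}\ne0$, and choose $j$ with $|u_j|\ge\|u\|_1/S$. Given all other coordinates, fragility for this pair confines $x_z(j)$ to an interval of length at most $2St$. This has probability at most $St$. Sum over pairs.

For (3), let $a$ be the selected action. Choose $a'$ with $u=P_{z,a'}-P_{z,a}\ne0$, and choose $j$ as before. A push in coordinate $j$, with the sign of $u_j$ and size greater than $S\|y_z\|_\infty$, makes $a'$ strictly better than $a$. Finally, $\|y_z\|_\infty\le2T\|r\|_\infty$. ∎

### A.2 Proof of Theorem 1

We may assume $\kappa>0$. Set

$$\lambda=\frac{\kappa}{16S^2M^2\omega(M)^4},\qquad t=\frac{\lambda}{16STK^3},\qquad t'=\frac{\lambda t}{16K^2},$$

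so that $t'\le t\le1/16$. Decisions and visit probabilities refer to $P$ unless stated otherwise.

**Step 1: Many goals lie near both decision boundaries.** For pushes $e$ at $z$ and $e'$ at $z'$, define

$$E_1=\{\pi^r(z)=a\ne\pi^{r+te}(z)\},\qquad E_2=\{\pi^r(z')\ne\pi^{r+t'e'}(z')\},\qquad E=E_1\cap E_2 .$$

We claim that for some $e,e'$,

$$\mathbb E[d^r(z)\mathbf 1_E]\ge\lambda tt'. \tag{9}$$

Take a goal $r$ in the event defining $\kappa$. By convexity of the cells, there are pushes $e,e'$ and integers $0\le i<M/t$ and $0\le i'<M/t'$ with

$$\pi^{r+ite}(z)=a\ne\pi^{r+(i+1)te}(z),\qquad \pi^{r+i't'e'}(z')\ne\pi^{r+(i'+1)t'e'}(z').$$

There are at most $(2S)^2(2M/t)(2M/t')$ choices of $(e,e',i,i')$. One choice therefore works on a set $\mathcal R$ of goals with

$$\mathbb E[d^r(z)\mathbf 1_{\mathcal R}]\ge\frac{\kappa tt'}{16S^2M^2}.$$

Define a map $\Psi$ on goals in two stages. First add $i't'e'$, and adjust $b_{z'}$ to restore $V_{h+1}(s')$. Then add $ite$, and adjust $b_z$ to restore $V_h(s)$. Each adjustment has size at most $M$ and does not depend on the coordinate being adjusted. Thus $\Psi$ is a composition of translations and shears, and is a volume-preserving bijection.

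The map preserves $V_{h+1}$, $V_h$ and all blocks before step $h$. Hence it preserves $d^r(z)$ and sends $\mathcal R$ into $E$. It changes four coordinates by at most $M$ each, so $\rho(\Psi r)\ge\rho(r)/\omega(M)^4$. A change of variables proves (9).

**Step 2: Usually nothing else changes, in either world.** The event $E_2$ makes $z'$ $t'$-fragile and does not depend on $x_z$. The event $E_1$ makes $z$ $t$-fragile. Lemma 5 gives

$$\Pr(E_2)\le Kt',\qquad \Pr(E)\le K^2tt'.$$

Remove from $E$ the following two sets.

First, remove goals at which some node $\tilde z\ne z$ at a step at most $h$ is $2t$-fragile in $P$ or in $\widehat P$. The event $E$ does not depend on $x_{\tilde z}$. The removed set therefore has probability at most

$$2ST\cdot2Kt\cdot K^2tt'=\lambda tt'/4 .$$

Second, remove goals for which $z$ is $t'$-fragile at $r$ or at $r+te$, in either world. Since $E_2$ does not depend on $x_z$, the removed set has probability at most

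$$4Kt'\cdot Kt'=\lambda tt'/4 .$$

The remaining set $G$ satisfies

$$\mathbb E[d^r(z)\mathbf 1_G]\ge\lambda tt'/2. \tag{10}$$

For $r\in G$, consider the four goals $r_{ij}=r+ite+jt'e'$, where now $i,j\in\{0,1\}$. In either world, their values differ from those at $r$ by at most $2t$. Changing $j$ moves $y_z$ by at most $t'$. Locality and Lemma 5(1) give, in each world separately:

- all decisions other than those at $z$ and $z'$ agree at the four goals;
- the decision at $z$ depends only on $i$;
- the decision at $z'$ depends only on $j$.

In particular, the probability of visiting $z$ is the same at the four goals.

**Step 3: Compare the jumps.** Let $a'=\pi^r(z')$, computed in $P$. Define

$$D_1=\sum_i(-1)^i\Pr(a_h=a\mid r_{i0}),\qquad D_2=\sum_{i,j}(-1)^{i+j}\Pr(a_h=a,\ a_{h+1}=a'\mid r_{ij}).$$

Define $\widehat D_1,\widehat D_2$ in the same way using $\widehat P$.

Let $\alpha_i$ indicate that $a$ is selected at $z$, and let $\gamma_j$ indicate that $a'$ is selected at $z'$. Paths that avoid $z$ cancel in $D_1$. Paths that avoid $z$ or $z'$ cancel in $D_2$. Therefore

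$$D_1=d^r(z)(\alpha_0-\alpha_1),\qquad D_2=D_1\,P_{z,a}(s')(\gamma_0-\gamma_1).$$

The same identities hold in $\widehat P$ with its own visit probability and indicators. In $P$, both indicator differences equal one. In $\widehat P$, they lie in $\{-1,0,1\}$. Hence

$$D_1=d^r(z),\qquad D_2=d^r(z)P_{z,a}(s'),\qquad |\widehat D_2|\le|\widehat D_1|\,\widehat P_{z,a}(s').$$

It follows that

$$d^r(z)\big(P_{z,a}(s')-\widehat P_{z,a}(s')\big)\le|D_1-\widehat D_1|+|D_2-\widehat D_2| .$$

The right side is at most a sum of six terms of the form $\Delta_h(r_{ij})$. Each has expectation at most $e^{t+t'}\delta$, and $6e^{1/8}<7$. If $P_{z,a}(s')\le\widehat P_{z,a}(s')$, then (5) is trivial. Otherwise, integrate over $G$ and use (10) to get

$$\lambda tt'\big(P_{z,a}(s')-\widehat P_{z,a}(s')\big)\le14\,\delta .$$

Since $\lambda tt'=\lambda^4/(16^3S^2T^2K^8)$, substituting the definitions of $\lambda$ and $K$ gives (5).

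**Step 4: Sum over transitions.** Write $g=(P_{z,a}(s')-\widehat P_{z,a}(s'))_+\in[0,1]$. Then $\|P_{z,a}-\widehat P_{z,a}\|_1=2\sum_{s'}g$. By (5),

$$\bar d(z,a)\,g\le(\bar d(z,a)-\kappa)P_{z,a}(s')+\kappa g^{1/4}\le(\bar d(z,a)-\kappa)P_{z,a}(s')+\Lambda\delta^{1/4}.$$

The first term is the probability that a demonstration takes the transition $(z,a,s')$ while $z$ or $z'$ has margin at least $M$. At each step these probabilities sum to at most $\zeta(M)$. There are at most $S^2AT$ transitions, which proves (6). ∎

### A.3 Proof of Theorem 2

We use two published results.

- If membership in a class of sets is decided from $p$ real parameters by at most $N$ arithmetic operations and comparisons, the class has VC dimension $O(pN)$ (Goldberg & Jerrum, 1995).
- Consider least-squares regression with labels and functions in $[0,1]$. If the class contains the regression function and its subgraphs have VC dimension $v$, the expected squared $L^2$ error is $O(v\log n/n)$ (Györfi et al., 2002, Theorem 11.5). An optimization tolerance of $1/n$ adds $O(1/n)$ in that proof.

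**Action error.** A world has at most $S^2AT$ parameters. Its prediction $f_P(r,h,a,a')$ is computed by the backward recursion (2) and a forward recursion for visit probabilities. This takes $O(S^2AT)$ operations. Hence $v=O(S^4A^2T^2)$. Since $\delta\le A^2T\|f_{\widehat P}-f_P\|_{L^2}$, inequality (7) follows.

**Part (b).** Put $M=3STR$. By Lemma 5(3), $\zeta(M)\le\theta$. Both $\omega(M)$ and $\Lambda$ are at most $(SATR)^{Ck}$. Take expectations in (6), then apply Jensen's inequality and (7).

**Part (a).** Keep $M=3STR$, and put $W=8STM/\varepsilon$. Fix a node $z=(h,s)$ that is actuated in $P$. Let $\hat\pi^r$ be the optimal policy in $\widehat P$. Let $G_z$ be the set of goals with $\|r\|_\infty\le R$ and $\hat\pi^r(z)\ne\pi^r(z)$.

Take $r\in G_z$ and $a=\pi^r(z)$. By Lemma 5(3) and convexity, some push $e$ has $\pi^{r+Me}(z)\ne a$.

Hold all blocks except that of $z$ fixed. In either world, locality gives

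$$\Pr(a_h=a\mid r)=F(V_h(s))+\mathbf 1\{a\text{ is selected at }z\}\,D(V_h(s)),$$

where $F$ and $D$ take values in $[0,1]$, and $D$ is the probability of visiting $z$. The function $D$ is nondecreasing. Indeed, adding the optimality inequalities for $r$ and $r+c\beta_z$ gives $c\,(d^{r+c\beta_z}(z)-d^r(z))\ge0$.

Let $\bar p(r)$ be the average of $\Pr(a_h=a\mid r+c\beta_z)$ over $c\in[0,W]$. The shift adds $c$ to $V_h(s)$ and leaves the decision at $z$ unchanged. The push $Me$ moves $V_h(s)$ by at most $M$, so it changes the average of $F$ by at most $M/W$.

In $P$, the action $a$ is selected before the push and not after it. Thus

$$\bar p(r)-\bar p(r+Me)\ge d^r(z)-M/W .$$

In $\widehat P$, it is not selected before the push, so the same difference is at most $M/W$.

Let $\bar\Delta(r)$ be the average of $\Delta_{\min(h,T-1)}(r+c\beta_z)$ over $c\in[0,W]$. Comparing the two worlds gives

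$$d^r(z)\mathbf 1_{G_z}\le\frac{2M}W+\bar\Delta(r)+\sum_{e}\bar\Delta(r+Me),$$

where the sum runs over all pushes at $z$. Taking expectations,

$$\mathbb E[d^r(z)\mathbf 1_{G_z}]\le\frac{2M}W+3S\,\omega(W)\,\omega(M)\,\delta .$$

Run $\pi^r$ and $\hat\pi^r$ together in $P$. Their states can be coupled to agree until they choose different actions at an actuated node. The average total variation distance between their videos is therefore at most

$$\theta+\frac{2STM}W+3S^2T\,\omega(W)\,\omega(M)\,\delta .$$

The first two terms sum to at most $\varepsilon/2$. By (7), the last has expectation at most $\varepsilon/2$ for the stated $n$. ∎

### A.4 Proof of Theorem 3

Set

$$B=3TR,\qquad L'=\frac{4B}{\eta\theta},\qquad L=\frac{4(B+L')}{\eta\theta},\qquad W=\frac{2(B+L+L')}{\theta}.$$

Fix $z=(h,s)$ with $h<T$, an action $a$, and $z'=(h+1,s')$. Let $w=w(z)$ be the largest probability with which any policy visits $z$. We estimate $wP_{z,a}(s')$.

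**Statistics.** For a push $e$ at $z$, a push $e'$ at $z'$, and a set $U$ of actions, define

$$I(e,e',U)=\mathbb E\,\Pr(a_h=a,\ a_{h+1}\in U\mid r+v),\qquad v=c\beta_z+Le+L'e',$$

where $c$ is independent and uniform on $[W,2W]$. For an ordinary demonstration with goal $r$, the variable

$$\mathbf 1\{a_h=a,\ a_{h+1}\in U\}\,\rho(r-v)/\rho(r)$$

has mean $I(e,e',U)$. It is bounded by $\omega(2W)\omega(L)\omega(L')$.

We use only singletons, their complements, and the full action set $\mathcal A$ as sets $U$. There are then polynomially many statistics over all $z,a,s'$. By Hoeffding's inequality, the stated number of demonstrations estimates all of them within $\theta/2$, with probability at least $1-\varepsilon$. Assume this event, write $\widehat I$ for the estimates, and put

$$J(e,\tilde e,e',U)=\widehat I(e,e',U)-\widehat I(\tilde e,e',U).$$

**Isolating the unseen state.** Fix a goal with $\|r\|_\infty\le R$. Its total return, including the terms $\Omega$, has absolute value at most $B$. After both pushes, the return apart from the bonus $c$ has absolute value at most $B+L+L'$. Comparison with a policy attaining $w$ shows that the demonstrator's visit probability $d$ satisfies $w-\theta\le d\le w$.

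Under the shifted goal,

$$\Pr(a_h=a,\ a_{h+1}\in U)=F(V_h(s))+d\,\pi(a\mid z)\,Q_{e'}(U),$$

where

$$Q_{e'}(U)=\sum_jP_{z,a}(j)\,\pi\big(U\mid(h+1,j)\big).$$

The function $F\in[0,1]$ collects paths that avoid $z$. Neither this function nor $Q_{e'}$ depends on $e$ or $c$. Replacing $e$ by $\tilde e$ moves $V_h(s)$ by at most $2L$. It therefore changes the average of $F$ over $c$ by at most $2L/W\le\theta$.

Let $\sigma_{e'}\in[-1,1]$ be $\pi(a\mid z)$ under $(e,e')$ minus its value under $(\tilde e,e')$. It does not depend on $c$. The errors from $F$, from $d$, from goals with $\|r\|_\infty>R$, and from sampling are at most $\theta$, $2\theta$, $2\theta$ and $\theta$. Hence

$$\big|J(e,\tilde e,e',U)-w\,\mathbb E[\sigma_{e'}Q_{e'}(U)]\big|\le6\theta. \tag{11}$$

**The estimator.** Maximizing over all pushes and all actions $a'$, define

$$\hat w=\max J(e,\tilde e,e',\mathcal A),$$

$$\hat u(s')=\max\big[J(e,\tilde e,e',\{a'\})+J(e,\tilde e,\tilde e',\mathcal A\setminus\{a'\})\big]-\hat w .$$

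Changing $e'$ to $\tilde e'$ changes only the summand $j=s'$ in $Q$. For every choice of pushes and every goal,

$$\sigma_{e'}Q_{e'}(\mathcal A)\le1,\qquad \sigma_{e'}Q_{e'}(\{a'\})+\sigma_{\tilde e'}\big(1-Q_{\tilde e'}(\{a'\})\big)\le1+P_{z,a}(s'). \tag{12}$$

Both bounds are nearly attained. Suppose a push exposes an action at a node where $\|y\|_\infty\le Y$ before the push. After a push of size $\ell$, compare the maximizer of (8) with the point mass on that action. The other actions then have total probability at most $(2Y+2R)/(\ell\eta)$. On $\|r\|_\infty\le R$ this is at most $\theta$ at $z'$, where $Y=B$ and $\ell=L'$. It is also at most $\theta$ at $z$, where $Y=B+L'$ and $\ell=L$.

Choose $e$ to expose $a$ and $\tilde e$ to expose another action at $z$. Choose $e'$ to expose $a'$ and $\tilde e'$ to expose another action at $z'$. On $\|r\|_\infty\le R$,

$$\sigma_{e'},\sigma_{\tilde e'}\ge1-2\theta,\qquad Q_{e'}(\{a'\})-Q_{\tilde e'}(\{a'\})\ge(1-2\theta)P_{z,a}(s').$$

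So both bounds in (12) are attained in expectation up to $C\theta$. Together with (11), this gives

$$|\hat u(s')-wP_{z,a}(s')|\le C\theta .$$

Let $\widehat P_{z,a}$ be the normalized positive part of $\hat u$, or any distribution if that positive part vanishes. In both cases,

$$w(z)\,\|\widehat P_{z,a}-P_{z,a}\|_1\le CS\theta .$$

Every policy visits $z$ in $P$ with probability at most $w(z)$. A step-by-step coupling bounds the distance between its trajectory laws by

$$\sum_{z:\,h<T}w(z)\max_a\|\widehat P_{z,a}-P_{z,a}\|_1\le CS^2T\theta\le\varepsilon,$$

when $c_0$ is small enough. The estimates and maximizations take the stated number of operations. ∎

### A.5 Examples: Proof of Proposition 4

**Parts (a) and (b).** Let states and actions be bits, with $s_1$ uniform. In world $\tau\in\{0,1\}$, set

$$s_2=s_1\oplus a_1\oplus\tau,\qquad s_3=a_2 .$$

The demonstrator can choose any next state in either world. Apart from ties, which have probability zero under a goal density, its video is the same function of $(r,s_1)$ in both worlds. Thus $H_{\rm V}$ has the same law in both.

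If $x=0$, the preferred second state $s^*$ does not depend on $s_1$. Then $a_1=s_1\oplus s^*\oplus\tau$ is uniform, and $a_2=0$ by the tie rule. Thus $H_{\rm A}$ has the same law in both worlds.

For a given goal and initial state, each first action reaches the demonstrator's second state in exactly one world. In either setting, the learner's two probabilities of missing that state therefore sum to one. This proves (a) and (b).

**Part (c).** Use states $\{0,1,2\}$, actions $\{0,1\}$ and initial state $0$. In world $\tau\in\{1,2\}$, the first action leads to state $0$ if $a_1=0$, and to state $\tau$ if $a_1=1$. At the second step, $s_3=a_2$.

The base goal has $x_{1,s}(1)=x_{1,s}(2)=x_{2,s}(1)=M$ for all $s$, and all other entries are zero. Add independent standard Laplace noise to its 24 coordinates. Let $q\le24e^{-M/6}$ be the probability that some noise coordinate has magnitude at least $M/6$.

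Outside this event, the advantage of action $1$ at each node is $M$ plus at most six signed noise terms. It lies strictly between $0$ and $2M$. In both worlds the demonstrator then plays $(1,1)$, and its margins are below $2M$. Hence $\zeta(2M)\le q$, and the two laws of $H_{\rm A}$ are within total variation $nq$.

At the initial node, action $1$ has weight at least $1-q$ in both worlds. Its two transition laws are at $\ell_1$ distance $2$. The physics errors of any fixed $\widehat P$ in the two worlds therefore sum to at least $2(1-q)$, and its expected errors sum to at least $2(1-q)(1-nq)$. For $1\le n\le e^{M/6}/96$ we have $q\le nq\le1/4$, so one expected error is at least $9/16$. ∎
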